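# REMOVING THE HIGH DIMENSIONAL COMPONENT OF AN ADDITIVELY SEPARABLE MODEL: SHARP CONDITIONS FOR A REDUCTION TO WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $n$ observations from the model $E[y|x,z]=g_1(x)+z'\beta$ can be transformed into an observation that is indistinguishable, in total variation, from $g_1$ plus Gaussian white noise. After such a transformation, every classical nonparametric procedure keeps its classical distribution theory. The treatment $x$ is scalar with density bounded above and below, $g_1$ has Hölder smoothness $\alpha>1/2$, and $\beta\in\mathbb R^L$ is approximately $s$-sparse. The controls are sub-Gaussian and nondegenerate given $x$. The errors have sufficiently many moments and may be heteroskedastic with unknown law. The first stage need not be sparse or smooth. For $n^5\le L\le\exp(n^{1/3})$, a transformation that retains a constant fraction of the sample size exists if and only if
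$$s\log L=o\big(n^{\min\{1/2,\ (4\alpha-1)/(6\alpha)\}}\big).$$
If validity conditional on the regressors is required, the second exponent becomes $1-1/(2\alpha)$. The order of the attainable sample size is found for all $s\log L=o(n)$, and the best attainable fraction is found for $\alpha>3/2$. The optimal transformation searches over subsets of controls. A polynomial time version is valid under stronger sparsity.

*Key words:* nonparametric regression, additively separable models, high-dimensional controls, Le Cam deficiency, white noise model

## 1. Introduction

Nonparametric methods for an unconfounded treatment go well beyond pointwise confidence intervals. They include uniform bands, tests of shape, thresholding, data driven smoothing and Bayesian procedures. Much of their theory is stated for the Gaussian white noise model. With many confounders, each method has needed its own analysis and its own sparsity conditions. This paper asks when the confounders can be removed once, by a transformation of the data after which all of these methods apply unchanged.

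The starting point is Kozbur (2013), who extends the post-double selection of Belloni, Chernozhukov and Hansen (2014) to additively separable models. That paper proves asymptotic normality for smooth functionals of the component $g_1$. It assumes that the outcome equation and the first stage equation of every series term are sparse. It excludes selection among the terms that approximate $g_1$, and it leaves a data dependent number of terms as an open question. For smoothness $\alpha$, sparsity $s$ and $L$ controls, its rate conditions require $\alpha>3/2$ and $s\log L=o(n^{1/2-3/(4\alpha)})$.

This paper characterizes how many unconfounded Gaussian observations can be produced from $n$ confounded ones. Write $\phi=s\log L$. Under the conditions of Section 4, the limit is of order
$$\min\Big\{n,\ \ (n/\phi)^2,\ \ (n^4/\phi^3)^{2\alpha/(4\alpha+1)}\Big\}.$$
Every smaller order is attainable. When $L\ge n^5$, no larger order is. The second term is the familiar obstacle to inference on one coefficient (Cai and Guo (2017)). The third is new. For $1/2<\alpha<1$, it creates a range of sparsity in which each integral of $g_1$ admits root-$n$ inference, but the confounders cannot be removed at constant cost. In the same range of smoothness, conditioning on the regressors lowers the sparsity threshold by a power of $n$.

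The closest earlier result is that of Gregory, Mammen and Wahl (2021). Assuming Gaussian errors and sparse first stages, they construct an estimator of one additive component that is close in supremum norm to an infeasible estimator. A class of smoothers then inherits the infeasible asymptotics. The total variation approximation used here covers every procedure and comes with necessary conditions. It belongs to the comparison of experiments of Le Cam (1964). White noise approximations for regression were established by Brown and Low (1996), Grama and Nussbaum (2002), Carter (2007) and Reiß (2008). Jirak, Meister and Rohde (2026) treat the additive regression experiment as a whole. Here the nuisance component is eliminated, and both the design distribution and the error distribution are unknown.

The construction uses balancing weights, following Zhang and Zhang (2014), Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). A matrix version of debiasing appears in van de Geer and Stucky (2016). The main technical contributions are a selection step that keeps the remaining imbalance centered, a randomization that makes unknown heteroskedastic noise Gaussian in total variation, and a lower bound for hidden controls. The randomization draws on the multipliers of the wild bootstrap (Mammen (1993)) and on signed kernels, which Lou, Bresler and Pananjady (2024) use for other reductions. The lower bound combines the soft covering idea of Wyner (1975) with a uniform law of large numbers.

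## 2. A high dimensional additively separable model

Consider independent and identically distributed observations
$$y_i=g_1(x_i)+z_i'\beta+\epsilon_i,\qquad E[\epsilon_i|x_i,z_i]=0,\qquad i\le n.$$
The treatment $x_i$ lies in $[0,1]$. The vector $z_i\in\mathbb R^L$ collects the terms of the dictionary for the second component. The benchmark is the white noise observation
$$dY(t)=g_1(t)\,dt+m^{-1/2}\,dB(t),\qquad t\in[0,1],$$
where $B$ is a Brownian motion. Denote its law by $\mathbb W_{g_1,m}$. For $\alpha>1/2$, it is asymptotically equivalent to $m$ equally spaced observations of $g_1$ with standard normal errors (Brown and Low (1996)).

A *reduction* is a possibly randomized map from the sample to a continuous path $\widehat Y$. It may depend on the class $\mathcal P_n$ of distributions defined in Section 4, but not on the member of that class. Let $X$ denote all the regressors, and set
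$$\Delta_n(m)=\inf_{\widehat Y}\sup_{\mathcal P_n}\mathrm{TV}\big(\mathcal L(\widehat Y),\mathbb W_{g_1,m}\big),\qquad 
\Delta^c_n(m)=\inf_{\widehat Y}\sup_{\mathcal P_n}E\,\mathrm{TV}\big(\mathcal L(\widehat Y|X),\mathbb W_{g_1,m}\big).$$
The first quantity is Le Cam's deficiency. The second asks for validity conditional on the regressors, and $\Delta_n\le\Delta_n^c$.

Suppose that a reduction has distance tending to zero. Then any test, confidence set or estimator applied to $\widehat Y$ has the same rejection probability, coverage or bounded risk as in the benchmark, up to $o(1)$. The error is uniform over procedures and over $\mathcal P_n$.

## 3. Estimation

The first dictionary $p(x)\in\mathbb R^K$ is the Legendre basis of piecewise polynomials of degree $\lceil\alpha\rceil-1$ on equal dyadic cells. It is orthonormal in $L^2[0,1]$. Write $\theta=\int p\,g_1$. Throughout,
$$m\to\infty,\qquad K/m^{1/(2\alpha)}\to\infty,\qquad K\le m^{1/(2\alpha)}\log n. \tag{1}$$
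Split the data into subsamples $1,\dots,5$ of size $n_1=\lfloor\varepsilon n\rfloor$, for a fixed $\varepsilon\in(0,1/5)$, and a main subsample $0$ of size $n_0=n-5n_1$. Within a subsample, $P$ and $Z$ are the matrices with rows $p(x_i)'$ and $z_i'$, and $M=I-P(P'P)^{-1}P'$. Let $\widehat\Gamma^a=(P'P)^{-1}P'Z$ on subsample $a$. For matrices, $\|\cdot\|$ is the operator norm, $A_S$ is the submatrix of columns in $S$, and
$$\|A\|_{(k)}=\max_{|S|\le k}\|A_S\|.$$

### 3.1. Preliminary estimates

On subsample 1, form $M$ from a dictionary with a number of terms of order $n^{1/(2\alpha)}$, and compute the Lasso
$$\widehat\beta\in\arg\min_b\ \|M(y-Zb)\|^2/n_1+2\Lambda\|b\|_1,\qquad \Lambda=C_1\sqrt{\log L/n}.$$
On subsample 2, regress $y_i-z_i'\widehat\beta$ on a dictionary with $K_0\asymp m^{1/(2\alpha+1)}$ terms. The dictionaries are nested, so the fit can be written as $\tilde g=p'\tilde\theta$. On the main subsample, form the residuals $e_i=y_i-\tilde g(x_i)-z_i'\widehat\beta$.

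### 3.2. Balancing weights

Fix a $K\times L$ target matrix $R$ and $k\in\{1,s\}$. On the main subsample, choose the $K\times n_0$ matrix $W$, with columns $w_i$, to solve
$$\min_W\|WZ-R\|_{(k)}\quad\text{subject to}\quad WP=I,\quad \|W\|^2\le\frac{\kappa}{n_0},\quad \max_i\|w_i\|^2\le\frac{K\log^2n}{n^2}. \tag{2}$$
The default is $R=0$ and $k=s$. With $k=1$, (2) is a semidefinite program of polynomial size.

### 3.3. Dictionary selection

When $\alpha\le1$, a different target is used for the unconditional result. Sampling noise leaves a squared imbalance of order $K/n$ in a typical control. This noise does little harm when it is centered, but the optimization in (2) need not keep it centered. The following target removes the systematic imbalance and leaves the noise intact.

Let
$$\eta=\sqrt{(K+\phi)\phi}\,/\,n.$$
Start from $\widehat I=\emptyset$. As long as there is a set $S$ disjoint from $\widehat I$ with
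$$|S|\le s,\qquad \|(\widehat\Gamma^3_S)'\widehat\Gamma^4_S\|>2C_2\eta,$$
add one such set to $\widehat I$. Let $\widehat F$ equal $\widehat\Gamma^5$ on the columns in $\widehat I$ and zero elsewhere. The target is
$$R=\widehat\Gamma^0-\widehat F. \tag{3}$$

### 3.4. Randomization

Let $J$ be the smallest integer with $2J-1>4\alpha/(2\alpha-1)$. Let $t_j$ and $\pi_j$, $j\le J$, be the nodes and weights of Gaussian quadrature for $N(0,1)$. This rule is exact for polynomials of degree at most $2J-1$. Put $V=\max_jt_j^2$, and draw independent multipliers $\zeta_i$ with
$$\Pr(\zeta_i=\sqrt V\,t_j)=\pi_j\,(1+t_j/\sqrt V).$$
For $\alpha>3/2$ this gives $V=1$ and $\zeta_i=1$. With an independent $G\sim N(0,I_K)$, set
$$\widehat\theta=\tilde\theta+\sum_iw_ie_i\zeta_i+\Big(m^{-1}I-V\sum_iw_iw_i'e_i^2\Big)_+^{1/2}G,$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. Finally, with an independent Brownian motion $B$,
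$$d\widehat Y(t)=p(t)'\Big(\widehat\theta-m^{-1/2}\!\int p\,dB\Big)dt+m^{-1/2}dB(t).$$
If an inverse does not exist or (2) is infeasible, the output is arbitrary.

## 4. Regularity and Approximation Conditions

The class $\mathcal P_n$ consists of the distributions that satisfy the following assumptions. The constants $\alpha>1/2$, $\lambda\in(0,1)$, $\sigma>0$, $q$ and $C_0$ are fixed. The integer sequences $s\ge1$ and $L\ge n$ satisfy $\log^3L\le n$ and $\phi=s\log L=o(n)$.

### 4.1. Conditions concerning the first component

**Assumption 1.** *The density of $x$ lies in $[1/C_0,C_0]$, and $g_1$ belongs to the unit ball of the Hölder space $C^\alpha[0,1]$.*

For integer $\alpha$, this means that the derivative of order $\alpha-1$ is Lipschitz. The assumption gives $\sup|g_1-p'\theta|\le CK^{-\alpha}$.

### 4.2. Sparsity conditions

**Assumption 2.** $\sum_{j\le L}\min\{1,\ |\beta_j|\sqrt{n/\log L}\}\le s$.

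This is the capped $\ell_1$ condition of Zhang and Zhang (2014). Every $s$-sparse vector satisfies it.

### 4.3. Conditions concerning the second dictionary

**Assumption 3.** *(i) For every unit vector $b$ and every $x$, $E[\exp((z'b)^2/C_0)|x]\le2$ and $\mathrm{var}(z'b|x)\ge1/C_0$. (ii) For all $f\in L^2[0,1]$ and $b\in\mathbb R^L$, $E(f(x)+z'b)^2\ge\lambda\int f^2$.*

Part (ii) follows for some $\lambda$ from the preceding conditions. It names the constant that corresponds to the eigenvalue in Assumption 3 of Kozbur (2013). Part (i) implies that $\|E[z|x]\|$ is bounded, but this function may be dense and arbitrarily rough. The conditions are not nested with those of Kozbur (2013), which permit heavier tails for the dictionary and a larger approximation error in the second component.

### 4.4. Moment conditions

**Assumption 4.** *$E[\epsilon^2|x,z]\le\sigma^2$ and $E[|\epsilon|^q|x,z]\le C_0$, where $q>\max\{4,\ 4\alpha/(2\alpha-1)\}$.*

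### 4.5. Preliminary rates

Write $\delta=\beta-\widehat\beta$. On the main subsample, let $\mu_i=g_1(x_i)-\tilde g(x_i)+z_i'\delta$. For $\alpha\le1$ the dictionary consists of scaled cell indicators. In that case let $\Gamma$ be the matrix whose $j$th row is $K^{-1/2}E[z'|x\in\text{cell }j]$. The abbreviation w.h.p. means with probability tending to one, uniformly over $\mathcal P_n$.

**Proposition 1.** *Suppose that Assumptions 1–4 and (1) hold, $m=O(n)$, and $C_1,C_2,\kappa$ are sufficiently large constants. Then (2) is feasible w.h.p., and the following hold.*

*(i) W.h.p. $\|\delta\|+\|\delta\|_1/\sqrt s\le C\sqrt{\phi/n}$. Also $n^{-1}\sum_i\mu_i^4=O_P(m^{-4\alpha/(2\alpha+1)}+\phi^2/n^2)$.*

*(ii) With $R=0$, $\|WZ\|_{(k)}^2=O_P((K+k\log L)/n)$. If $\alpha>3/2$, any $\kappa>1/\lambda$ suffices for this and for feasibility.*

*(iii) If $\alpha\le1$, $k=s$ and $R$ is given by (3), then $\|WZ-R\|_{(s)}^2+\|\Gamma_{\widehat I^c}\|_{(s)}^2=O_P(\eta)$.*

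## 5. Inference and the reduction to white noise

Define
$$r_n=\frac{\phi^2}{n^2}+\Big(\frac{\phi^3}{n^4}\Big)^{2\alpha/(4\alpha+1)},\qquad r_n^c=\frac{\phi^2}{n^2}+\Big(\frac{\phi}{n^2}\Big)^{2\alpha/(2\alpha+1)}.$$

**Theorem 1.** *Under Assumptions 1–4 there is a constant $c_*>0$ such that, whenever $m\to\infty$ and $m\le c_*n$, the following hold.*

*(i) If $m\,r_n\to0$, then $\Delta_n(m)\to0$.*

*(ii) If $m\,r_n^c\to0$, then $\Delta_n^c(m)\to0$.*

*(iii) If $m\,(m^{1/(2\alpha)}+\log L)\,s^2\log L=o(n^2)$, then the polynomial time reduction with $R=0$ and $k=1$ has conditional distance tending to zero.*

*For $\alpha>3/2$, $c_*$ may be any positive number smaller than $\lambda/\sigma^2$.*

The rate conditions in (i) and (ii) cannot be weakened, even by logarithmic factors.

**Theorem 2.** *Let $\mathcal P_n$ be given by Assumptions 1–4, with $L\ge n^5$ and with $C_0$ larger than a constant depending on $(\lambda,\sigma,q)$. Let $m\to\infty$.*

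*(i) If $\Delta_n(m)\to0$, then $\limsup m/n\le\lambda/\sigma^2$ and $m\,r_n\to0$.*

*(ii) If $\Delta_n^c(m)\to0$, then also $m\,r_n^c\to0$.*

Taking $m$ proportional to $n$ gives the thresholds in the abstract.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\Delta_n(cn)\to0\text{ for some }c>0\iff s\log L=o\big(n^{\min\{1/2,\ (4\alpha-1)/(6\alpha)\}}\big),$$
$$\Delta_n^c(cn)\to0\text{ for some }c>0\iff s\log L=o\big(n^{\min\{1/2,\ 1-1/(2\alpha)\}}\big).$$

For Lipschitz or smoother $g_1$, the condition is $s\log L=o(\sqrt n)$. The sparsity needed for one coefficient is then enough for all procedures at once. For example, the shape restricted bands of Dümbgen (2003), computed from $\widehat Y$, keep their asymptotic coverage. Selecting terms for $g_1$, or choosing their number from $\widehat Y$, has exactly the consequences that it has in the white noise model. The question of a data dependent dictionary is thereby reduced to its classical counterpart.

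For $1/2<\alpha<1$, root-$n$ inference on any single integral $\int vg_1$, $v\in L^2$, still needs only $s\log L=o(\sqrt n)$; see the end of Section 8.3. The reduction fails earlier because of a different task: finding a function $h$ with $\int hg_1>0$. Beyond the threshold, there is a prior on $\mathcal P_n$ under which no rule does this asymptotically better than a coin toss, although the white noise observation does. The prior has Gaussian errors, and only $s$ controls depend on the treatment. Assuming a sparse linear first stage would therefore not change $r_n$.

## 6. Conclusion

Under Assumptions 1–4, this paper gives conditions for removing a high dimensional component from the data, and shows that they are necessary when $L\ge n^5$. The result is a one-sided comparison of experiments. The reduction adds noise, so a method designed for one problem can be more efficient for that problem. The best constant for $\alpha\le3/2$ and the best threshold attainable in polynomial time are not determined here.

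## 8. Appendix: Proofs of the Main Results

### 8.1. Additional notation used in proofs

The constants $c,C>0$ do not depend on $n$ or on the member of $\mathcal P_n$. The Frobenius norm is $\|\cdot\|_F$. On a subsample of size $N$, let $\widehat Q=P'P/N$ and $\widehat\Sigma=Z'MZ/N$. Let $\mathbf x$ be its vector of treatments, and let $\Sigma=E[\widehat\Sigma|\mathbf x]$.

Sort the entries of a vector $b$ by magnitude and cut them into blocks $b_0,b_1,\dots$ of size $k$. Then $\sum_{j\ge1}\|b_j\|\le\|b\|_1/\sqrt k$, so
$$\|Ab\|\le\|A\|_{(k)}\big(\|b\|+\|b\|_1/\sqrt k\big). \tag{4}$$

The matrix Chernoff inequality (Tropp (2012)) is used in the following form. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$. Suppose the eigenvalues of its expectation lie in $[a,b]$, and let $0<u<1$. Then its smallest eigenvalue is below $(1-u)a$ with probability at most $de^{-u^2a/(2\rho)}$. Its largest is above $(1+u)b$ with probability at most $de^{-u^2b/(3\rho)}$.

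### 8.2. Proof of Proposition 1

*Part (i).* Work on subsample 1. W.h.p. $\max_{i,j}z_{ij}^2\le C\log L$. Bernstein's inequality for the truncated fourth powers, with $\log^3L\le n$, gives $\max_j\sum_iz_{ij}^4\le Cn$ w.h.p. By Lemma 1(i), the symmetric matrix $M$ has bounded absolute row sums, so it is bounded on $\ell_4$. The entries $\tilde z_{ij}$ of $MZ$ therefore satisfy the same fourth moment bound.

Since $q>4$, $\sum_i\epsilon_i^4\le Cn$ w.h.p. Hence $\max_j\sum_i\tilde z_{ij}^2\epsilon_i^2\le Cn$. Symmetrize given the regressors (van der Vaart and Wellner (1996), Lemma 2.3.7) and apply Hoeffding's inequality. For large $C_1$, this gives $\|Z'M\epsilon\|_\infty/n_1\le\Lambda/2$ w.h.p.

By Lemma 1(ii) and a union bound, all principal submatrices of $\widehat\Sigma$ of order $\lfloor cn/\log L\rfloor$ have eigenvalues bounded above and away from zero w.h.p. The decomposition into blocks then gives
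$$\|b\|\le C\|\widehat\Sigma^{1/2}b\|+C\Lambda\|b\|_1\quad\text{for all }b. \tag{5}$$

Let $S=\{j:|\beta_j|>\sqrt{\log L/n}\}$. Then $|S|\le s$ and $\|\beta_{S^c}\|_1\le s\sqrt{\log L/n}$. Put $D=\|\widehat\Sigma^{1/2}\delta\|$ and $\rho=\sqrt{\phi/n}$. The approximation error of $g_1$ on this subsample is $O(n^{-1/2})$. Optimality of $\widehat\beta$ gives
$$D^2\le CD/\sqrt n+\Lambda\|\delta\|_1+2\Lambda\big(2\|\delta_S\|_1-\|\delta\|_1+2\|\beta_{S^c}\|_1\big).$$
Thus $D^2+\Lambda\|\delta\|_1\le C(\rho^2+\rho\|\delta\|)$. Since $\rho\to0$, (5) yields $\|\delta\|\le C(D+\rho^2)$. It follows that $\|\delta\|\le C\rho$ and $\|\delta\|_1\le C\sqrt s\,\rho$.

On subsample 2, Lemma 1(i) gives
$$\tilde g(t)-g_1(t)=\sum_i\omega_i(t)(\epsilon_i+z_i'\delta)+O(K_0^{-\alpha}).$$
Given $\delta$ and regular treatments, its fourth moment is at most $C(K_0^2/n^2+\|\delta\|^4+K_0^{-4\alpha})$, uniformly in $t$. The main subsample is independent of these estimates, and $E[(z'\delta)^4|\delta]\le C\|\delta\|^4$. Markov's inequality completes (i).

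*A candidate for (2).* Work on the main subsample, given regular treatments. Let $F$ be a fixed $K\times L$ matrix with $\|F\|\le C$. Define
$$A=F\Sigma^{-1},\qquad W^F=(P'P)^{-1}P'-AZ'M/n_0.$$
Then $W^FP=I$. Lemma 1(ii), applied to the row space of $A$, gives
$$n_0W^F(W^F)'=\widehat Q^{-1}+A\widehat\Sigma A'=\widehat Q^{-1}+F\Sigma^{-1}F'+o_P(1). \tag{6}$$
The entries of $AZ'$, and hence those of $AZ'M$, are $O(\sqrt{\log n})$ w.h.p. The columns of $W^F$ therefore have squared norm at most $CK\log n/n^2$. So $W^F$ is feasible w.h.p. for large $\kappa$. Moreover,
$$W^FZ=\widehat\Gamma^0-F-A(\widehat\Sigma-\Sigma).$$

Let $h=\lceil k\log L\rceil$. Split the singular value decomposition of $A$ into consecutive groups $A_j$ of $h$ singular values. Their ranges are orthogonal, and $\sum_j\|A_j\|^2\le\|A\|^2+\|A\|_F^2/h$. For each $j$ and each $S$ with $|S|=k$, apply Lemma 1(ii) with $t=3h$ to the span of the rows of $A_j$ and the coordinates in $S$. There are at most $KL^k\le e^{2h}$ such pairs. Summing the squared bounds over $j$ gives, w.h.p.,
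$$\|W^FZ-(\widehat\Gamma^0-F)\|_{(k)}^2\le C\big(k\log L+\|F\|_F^2\big)/n. \tag{7}$$

*Part (ii).* Take $F=E[\widehat\Gamma^0|\mathbf x]$. Since $\|E[z|x]\|\le C$, it satisfies $\|F\|_F\le C$. Lemma 1(iii) and a union bound give $\|\widehat\Gamma^0-F\|_{(k)}^2\le C(K+k\log L)/n$ w.h.p. Together with (7) and the optimality of $W$, this proves the rate.

For the constant, let $v_i=(p(x_i)',z_i')'$ and $H=n_0^{-1}\sum_iE[v_iv_i'|x_i]$. The Schur complement of $\widehat Q$ in $H$ is
$$\bar\Sigma=\Sigma+n_0^{-1}\sum_i(1-M_{ii})\,\mathrm{var}(z_i|x_i),$$
so $\|\bar\Sigma-\Sigma\|\le CK/n$. The upper left block of $H^{-1}$ is $\widehat Q^{-1}+F\bar\Sigma^{-1}F'$.

By Assumption 3, $EH\succeq cI$, and the upper left block of $(EH)^{-1}$ is at most $I/\lambda$. The summands of $H$ have norm at most $CK/n$, and $K\log L=o(n)$ when $\alpha>3/2$. After normalization by $(EH)^{-1/2}$, the matrix Chernoff inequality gives $H\succeq(1-o_P(1))EH$. Thus (6) has norm at most $1/\lambda+o_P(1)$.

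*Part (iii).* Condition on the cell labels, and write $E^a=\widehat\Gamma^a-\Gamma$. Use Lemma 1(iii), the independence of the subsamples, and a union bound. W.h.p., for all $|S|\le s$ and $a=3,4$,
$$\|\Gamma_S'E_S^a\|\le C\|\Gamma_S\|\sqrt{\phi/n},\qquad \|(E_S^3)'E_S^4\|\le C\|E_S^3\|\sqrt{\phi/n}\le C\eta.$$
Because $\phi/n\le\eta$, it follows for large $C_2$ that
$$\|(\widehat\Gamma_S^3)'\widehat\Gamma_S^4-\Gamma_S'\Gamma_S\|\le\tfrac12\|\Gamma_S\|^2+C_2\eta.$$
Every selected set therefore has $\|\Gamma_S\|^2\ge2C_2\eta/3$. At termination, $\|\Gamma_{\widehat I^c}\|_{(s)}^2\le6C_2\eta$.

The selected sets are disjoint and $\|\Gamma\|_F\le C$. Hence $|\widehat I|\le Cs/\eta\le Cn/\log L$. Subsample 5 is independent of $\widehat I$, so Lemma 1(iii) gives $\|\widehat F\|\le C$ w.h.p., and
$$\|\widehat F\|_F^2=O_P(1+K|\widehat I|/n)=O_P(n\eta).$$
Apply (7) with $F=\widehat F$ and use the optimality of $W$. ∎

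### 8.3. Proof of Theorem 1

Choose $c_*$ and $\gamma>0$ so that $V\sigma^2\kappa m/n_0\le1-3\gamma$ whenever $m\le c_*n$. For $\alpha>3/2$, this is possible for every $c_*<\lambda/\sigma^2$: take $\varepsilon$ small and $\kappa$ near $1/\lambda$, and recall that $V=1$. Each hypothesis of the theorem implies $m\phi^2/n^2\to0$.

*Step 1: conditional normality.* Let $\mathcal A$ consist of subsamples $1,\dots,5$ and the regressors of the main subsample. Given $\mathcal A$, the residuals $e_i=\mu_i+\epsilon_i$ are independent with means $\mu_i$. Apply Lemma 2 with
$$a_i=\sqrt m\,w_i,\qquad \tau=\gamma n_0/(\kappa m),\qquad \bar q=\min\{q,2J-1\}.$$
By Proposition 1(i),
$$\sum_i\mu_i^4/\tau^2=O_P\big(m^{(1-2\alpha)/(2\alpha+1)}+m\phi^2/n^2\big)=o_P(1).$$
In particular, $\max_i\mu_i^2/\tau=o_P(1)$. By (1), (2) and $\bar q>4\alpha/(2\alpha-1)$, w.h.p.
$$\sum_i\|a_i\|^{\bar q}\,E\big[|e_i|^{\bar q}+|\epsilon_i|^{\bar q}\,\big|\,\mathcal A\big]\le Cn\big(K\log^2n/n\big)^{\bar q/2}\le n^{-c}.$$

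This also shows that $\max_i\|a_i\|^2\epsilon_i^2\le n^{-c'}$ w.h.p., for some $c'>0$. Truncation at that level and the matrix Chernoff inequality give $\|V\sum_ia_ia_i'\epsilon_i^2\|\le1-3\gamma+o_P(1)$. In addition, $\|\sum_ia_ia_i'\mu_i^2\|\le\gamma\max_i\mu_i^2/\tau=o_P(1)$. All three terms in Lemma 2 therefore vanish in probability.

Since $WP=I$ and $\|W\|^2\le\kappa/n_0$, the vector $\tilde\theta+W\mu$ is within $CK^{-\alpha}=o(m^{-1/2})$ of $\theta+WZ\delta$. Consequently,
$$\mathrm{TV}\big(\mathcal L(\widehat\theta|\mathcal A),\ N(\theta+WZ\delta,\ I/m)\big)=o_P(1). \tag{8}$$
If $\widehat\theta$ were exactly $N(\theta,I/m)$, then $\widehat Y$ would have law $\mathbb W_{p'\theta,m}$. That law is within $C\sqrt mK^{-\alpha}\to0$ of $\mathbb W_{g_1,m}$. It remains to remove $WZ\delta$ from (8).

*Step 2: parts (ii) and (iii).* Take $R=0$. For $k=s$, (4) and Proposition 1 give
$$m\|WZ\delta\|^2=O_P\big(m(K+\phi)\phi/n^2\big).$$
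The condition $mr_n^c\to0$ says that this bound vanishes at $K=m^{1/(2\alpha)}$. It still vanishes if the ratio in (1) diverges slowly enough. For $k=1$, use instead
$$m\|WZ\delta\|^2\le m\|WZ\|_{(1)}^2\|\delta\|_1^2=O_P\big(m(K+\log L)s^2\log L/n^2\big).$$
Since $X$ is determined by $\mathcal A$, averaging (8) proves (ii) and (iii).

*Step 3: part (i).* If $\alpha>1$, then $m^{1+1/(2\alpha)}\phi/n^2\le C\sqrt m\,\phi/n\to0$, so (ii) applies.

Let $\alpha\le1$ and use the target (3). The condition $mr_n\to0$ says that $m\eta\phi/n\to0$ at $K=m^{1/(2\alpha)}$. Choose $K$ in (1) so that this remains true. By (4) and Proposition 1,
$$\|WZ\delta-\xi\|=O_P\big(\sqrt{\eta\phi/n}\big)=o_P(m^{-1/2}),\qquad \xi=(\widehat\Gamma^0-\Gamma)\delta-(\widehat\Gamma^5-\Gamma)_{\widehat I}\,\delta_{\widehat I}.$$
By (8), the law of $\sqrt m(\widehat\theta-\theta)$ is within $o(1)$ of the law of $\sqrt m\,\xi+G$.

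Now condition only on subsamples $1,\dots,4$ and on the cell labels of subsamples $0$ and $5$. The coordinates of $\sqrt m\,\xi$ are then independent and centered. W.h.p. they are sub-Gaussian with variance parameter $v=Cm\phi/n^2$. If $\xi^*$ is a conditionally independent copy of $\xi$, then
$$1+\chi^2\big(\mathcal L(\sqrt m\,\xi+G),\,N(0,I)\big)=\prod_{j\le K}Ee^{m\xi_j\xi_j^*}\le\prod_{j\le K}Ee^{vm\xi_j^2/2}\le(1-v^2)^{-K/2}.$$
This tends to one because $Kv^2\le C(m\eta\phi/n)^2\to0$. ∎

*A single integral.* Fix a unit vector $u$, and solve (2) for one row, with target zero and the constraint $WP=u'$. The row $u'W^F$ from the proof of Proposition 1(ii) is feasible. By (7) and Lemma 1(iii), $\|u'W^FZ\|_{(s)}^2=O_P(\phi/n)$. Steps 1 and 2 in dimension one then give an estimator whose law is within $o(1)$ of $N(u'\theta,1/m)$ whenever $m\phi^2/n^2\to0$. Take $u$ proportional to $\int pv$. Since $|\int v(g_1-p'\theta)|\le C\|v\|_{L^2}K^{-\alpha}$, this proves the statement in Section 5.

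### 8.4. Proof of Theorem 2

Let $x$ be uniform. Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\int\psi^2=1$. For smooth $f$ with such support, write $\widehat Y(f)=-\int\widehat Yf'$.

*Step 1: the constant.* Let $z$ be standard normal noise, with $a\psi(x)$ added to its first coordinate, where $a^2=1/\lambda-1$. Let $\epsilon\sim N(0,\sigma^2)$. Assumption 3(ii) holds because
$$\int(f+b_1a\psi)^2+b_1^2\ge(1+a^2)^{-1}\int f^2.$$
Compare the regression functions $0$ and $n^{-1/2}(\psi(x)-a\lambda z_1)$. Since $E(\psi(x)-a\lambda z_1)^2=\lambda$, the distance between the two sample laws tends to $2\Phi(\sqrt\lambda/(2\sigma))-1$. The distance between the two white noise laws is $2\Phi(\sqrt{m/n}/2)-1$. A reduction cannot increase total variation, so $\limsup m/n\le\lambda/\sigma^2$.

From here on, $m=O(n)$. Rescaling $y$ changes only constants, so take $\sigma=1$. Put
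$$K=\lceil m^{1/(2\alpha)}\rceil,\qquad \psi_k(x)=\psi(Kx-k+1),\qquad N_k=\sum_{i\le n}\psi_k(x_i)^2,\qquad k\le K.$$
By Bernstein's inequality, $cn/K\le N_k\le Cn/K$ for all $k$ w.h.p. A function $\sum_k\vartheta_k\psi_k$ satisfies Assumption 1 if $\max_k|\vartheta_k|\le c\,m^{-1/2}$.

Let $S$ contain one uniformly chosen index from each of the $s$ blocks in Lemma 3. That lemma will be used with $D=L^{1/10}$. Its error term is then at most $C(n^4L^{-9/10})^{1/2}\to0$.

*Step 2: the unconditional rate.* Suppose that $mr_n$ is bounded away from zero along a subsequence. Then so is $m\eta\phi/n$, with $\eta$ computed from the present $K$. Draw $u$ uniformly from $\{-1,1\}^K$ and put $f_u=\sum_ku_k\psi_k$. Let $y\sim N(0,1)$ be independent of $x$, and let
$$z=\big(af_u(x)+by\big)1_S+N(0,I_L),\qquad b^2=c_1\log L/n,\qquad sa^2\le c_1\eta,$$
for a small constant $c_1$. Given $(x,z)$, the outcome is normal with variance $1/(1+sb^2)$ and mean
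$$-t\,f_u(x)+\frac{b}{1+sb^2}\,1_S'z,\qquad t=\frac{sab}{1+sb^2}.$$
The largest permitted $t^2$ is of order $\eta\phi/n$. So $a$ can be chosen to give $t=c_2m^{-1/2}$, for a small constant $c_2>0$. Since $sa^2+sb^2\to0$, all these distributions belong to $\mathcal P_n$ for large $n$, with $g_1=-tf_u$.

Condition on the treatments and outcomes, on the event that $\max_kN_k\le Cn/K$ and $\|y\|^2\le2n$. Regard functions of $x$ as vectors in $\mathbb R^n$. The columns indexed by $S$ are $A_l=af_u+by+N(0,I_n)$, $l\le s$. Let $u,u^*$ be independent posterior draws given all of these columns except $A_l$. The density $\ell_l$ in Lemma 3 satisfies
$$E\int\ell_l^2\,d\mathsf N=E\exp\Big(a^2\sum_kN_ku_ku_k^*+ab\langle f_u+f_{u^*},y\rangle+b^2\|y\|^2\Big). \tag{9}$$
If $K\le\phi$, the exponent is at most $Cn(a^2+b^2)\le Cc_1\log L$.

Suppose that $K>\phi$. The other columns reveal each $u_k$ through an independent scalar Gaussian observation with signal to noise ratio $\rho_k=(s-1)a^2N_k$. The products $u_ku_k^*$ are therefore independent. With $G_1\sim N(0,1)$,
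$$Eu_ku_k^*=E\tanh(\rho_k+\sqrt{\rho_k}\,G_1)\le\rho_k,$$
because $\tanh$ is odd and 1-Lipschitz. Each of $u$ and $u^*$ is marginally uniform, and $\sum_k\langle\psi_k,y\rangle^2\le Cn^2/K$. Apply Hölder's inequality to the three random terms in (9), and then Hoeffding's lemma. The logarithm of (9) is at most
$$C\big(sa^4n^2/K+a^2b^2n^2/K+nb^2\big)\le Cc_1\log L.$$

In both cases, (9) is at most $L^{1/10}$ for small $c_1$. The vector $u$ is symmetric and independent of the treatments and outcomes. For every reduction, Lemma 3 now gives
$$\Pr\Big(\sum_ku_k\widehat Y(\psi_k)<0\Big)\le\tfrac12+o(1).$$
Under $\mathbb W_{-tf_u,m}$, the same event has probability $\Phi(c_2)>1/2$ for every $u$. Hence $\Delta_n(m)\not\to0$.

*Step 3: the conditional rate.* Suppose that $\Delta_n^c(m)\to0$ but $mr_n^c\not\to0$. Step 2 gives $m\phi^2/n^2\to0$, so $mK\phi/n^2$ is bounded away from zero along a subsequence. Take $z\sim N(0,I_L)$ and $\epsilon\sim N(0,1)$, independent of each other and of $x$. Let
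$$g_1=\sum_k\vartheta_k\psi_k,\qquad \beta=b1_S,\qquad \nu=c_3m^{-1/2},\qquad b^2=\frac{\nu^2n}{sK},$$
where the $\vartheta_k$ are independent and uniform on $[-\nu,\nu]$. For small $c_3$, these distributions belong to $\mathcal P_n$ and $nb^2\le(\log L)/10$.

Condition on treatments with $N_k\asymp n/K$. The variables
$$T_k=N_k^{-1}\sum_i\psi_k(x_i)z_i'\beta$$
are independent centered normals with variances of order $\nu^2$. Denote their densities by $d_k$. Using independent randomization, mark the index $k$ with probability $1\{|T_k|\le\nu\}\,d_k(\nu)/d_k(T_k)$. The overall marking probability is bounded away from zero. Given that $k$ is marked, $T_k$ is uniform on $[-\nu,\nu]$. Put
$$U_k=(\vartheta_k-T_k)\,1\{k\text{ is marked}\}.$$

The outcome vector equals $\sum_k(\vartheta_k+T_k)\psi_k$ plus a term independent of $\vartheta$, $T$ and the marks. Exchanging $\vartheta_k$ and $T_k$ at the marked indices preserves the joint law and the outcomes, and reverses the sign of $U$. So $U$ is symmetric given the treatments and outcomes.

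Let $A_l$, $l\le s$, be the columns indexed by $S$. If $\vartheta$ and the other columns were revealed, the outcomes would amount to an observation of $bA_l+N(0,I_n)$. A Gaussian integral then gives $E\int\ell_l^2\,d\mathsf N=(1+b^2)^n\le L^{1/10}$. By Jensen's inequality, the bound remains true when $\vartheta$ is not revealed. Lemma 3 yields
$$\Pr\Big(\sum_kU_k\widehat Y(\psi_k)>0\Big)\le\tfrac12+o(1). \tag{10}$$

However, $U$ depends only on the parameters, on $X$ and on independent randomization. For a reduction whose conditional distance vanishes, $\widehat Y$ in (10) can therefore be replaced, with error $o(1)$, by a white noise observation whose noise is independent of $U$. Given $\vartheta$ and $U$, the sum is then normal. Its mean is $K^{-1}\sum_kU_k\vartheta_k$, and its variance is at most $4\nu^2/m$. By the law of large numbers, the mean is at least $c\nu^2$ w.h.p. The probability is thus at least $\Phi(c\,c_3/2)-o(1)$, which contradicts (10). ∎

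### 8.5. Lemmas

The first lemma collects standard bounds on the design.

**Lemma 1.** *Consider a subsample of size $N\asymp n$ and a dictionary with $K\le n^{1-c}$ terms. W.h.p. the treatments are regular, meaning that the eigenvalues of $\widehat Q$ lie in $[1/(2C_0),2C_0]$. Given regular treatments, the following hold.*

*(i) Each cell contains a number of points of order $n/K$. The least squares weights $\omega_i(t)=p(t)'(P'P)^{-1}p(x_i)$ satisfy $\sum_i|\omega_i(t)|\le C$ and $\sum_i\omega_i(t)^2\le CK/n$.*

*(ii) The eigenvalues of $\Sigma$ lie in $[c,C]$. Fix a subspace of dimension $k$, and $t>0$ with $k+t\le n$. With probability at least $1-4e^{-t}$, the restriction of the quadratic form $\widehat\Sigma-\Sigma$ to that subspace has norm at most $C\sqrt{(k+t)/n}$.*

*(iii) Fix subspaces of $\mathbb R^K$ and $\mathbb R^L$ of dimensions $k_1$ and $k_2$. With probability at least $1-2e^{-t}$, the restriction of the bilinear form $\widehat\Gamma-E[\widehat\Gamma|\mathbf x]$ to them has norm at most $C\sqrt{(k_1+k_2+t)/n}$. For $\alpha\le1$, the same holds for $\widehat\Gamma-\Gamma$ given only the cell labels.*

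*Proof.* Regularity follows from $\|p\|^2\le CK$ and the matrix Chernoff inequality. Cell indicators lie in the span of $p$, which gives the counts. Since $\widehat Q$ is block diagonal, $\omega_i(t)$ vanishes unless $x_i$ and $t$ share a cell, and it is always at most $CK/n$ in absolute value. This proves (i).

For a unit vector $b$, write $Zb=\bar v+v$, where $\bar v=E[Zb|\mathbf x]$. Then $\|\bar v\|^2\le Cn$, and $v$ has independent centered sub-Gaussian entries. The identity
$$Nb'\Sigma b=\|M\bar v\|^2+\sum_iM_{ii}\,\mathrm{var}(v_i|x_i)$$
and $\operatorname{tr}M=N-K$ give the eigenvalue bounds. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives $|v'Mv-Ev'Mv|\le C(\|M\|_F\sqrt t+\|M\|t)$ with probability at least $1-2e^{-t}$. Hoeffding's inequality gives $|\bar v'Mv|\le C\sqrt{nt}$ with the same probability. A $1/4$-net with at most $9^k$ points proves (ii).

For (iii), the bilinear form at fixed unit vectors is a sum of independent centered sub-Gaussian variables with total variance parameter at most $C/n$. For $\alpha\le1$, the rows of $\widehat\Gamma$ are $K^{-1/2}$ times cell averages, so the same is true given the labels. Nets on both subspaces complete the proof. ∎

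The next lemma shows that the randomization makes the noise Gaussian without any knowledge of its variances.

**Lemma 2.** *Let $e_1,\dots,e_N$ be independent with means $\mu_i$. Let $a_i\in\mathbb R^K$, $\gamma\in(0,1/2)$ and $\tau>0$ satisfy $\tau\sum_ia_ia_i'\preceq\gamma I$. Take $\zeta_i,V,J,G$ as in Section 3.4, and set*
$$\Omega=V\sum_ia_ia_i'e_i^2,\qquad \Xi=\sum_ia_ie_i\zeta_i+(I-\Omega)_+^{1/2}G,\qquad \chi=\Big(e^{\sum_i\mu_i^4/\tau^2}-1\Big)^{1/2}.$$
*If $\chi\le1$ and $1\le\bar q\le2J-1$, then*
$$\mathrm{TV}\Big(\mathcal L(\Xi),\ N\Big(\sum_ia_i\mu_i,\,I\Big)\Big)\le C\Big(\chi+\Pr(\|\Omega\|>1-2\gamma)+\sum_i\|a_i\|^{\bar q}E|e_i|^{\bar q}\Big),$$
*where $C$ depends only on $\gamma$ and $J$.*

*Proof.* Let $\varphi_v$ be the $N(0,v)$ density. By exactness of the quadrature, the Hermite polynomials of degrees $2,\dots,2J-2$ have mean zero at $\zeta/\sqrt V$, and $E\zeta=1$. Their generating function gives
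$$e^{-Vt^2/2}Ee^{t\zeta}=1+t+O(t^{2J-1})\qquad\text{as }t\to0\text{ in }\mathbb C.$$
For $Vu^2\le\gamma/2$, let $f_u$ be the density of $u\zeta+N(0,\gamma-Vu^2)$. It is a finite normal mixture, so $u\mapsto f_u$ is smooth in $L^1$. Its Fourier transform at $\omega$ is $e^{-\gamma\omega^2/2}(1+i\omega u+O(u^{2J-1}))$. This identifies its derivatives at $u=0$, and Taylor's theorem gives
$$\|f_u-(\varphi_\gamma-u\varphi_\gamma')\|_{L^1}\le C|u|^{2J-1}\le C|u|^{\bar q}. \tag{11}$$

Let $\nu_i$ be the signed measure with density $(1+\mu_it/\tau)\varphi_\tau(t)$. It has mass one and Fourier transform $(1+i\omega\mu_i)e^{-\tau\omega^2/2}$. With $h=\mu_i^2/\tau$,
$$\int\frac{(1+\mu_it/\tau)^2\varphi_\tau(t)^2}{\varphi_\tau(t-\mu_i)}\,dt=e^h(1-h+h^2)\le e^{h^2}.$$
By the Cauchy–Schwarz inequality, each product $\nu_1\otimes\dots\otimes\nu_k$ is within $\chi$ in $L^1$ of the product of the laws $N(\mu_i,\tau)$. In particular, its $L^1$ norm is at most 2.

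The observations are now replaced by these signed measures one at a time. Define
$$\Omega_k=V\sum_{i>k}a_ia_i'e_i^2,\qquad \mathcal E_k=\{\|\Omega_k\|\le1-2\gamma\},\qquad D_k=I-\tau\sum_{i\le k}a_ia_i'-\Omega_k.$$
The events $\mathcal E_k$ increase with $k$. For a measurable function $\Psi$ with $|\Psi|\le1$, let
$$\mathcal T_k=\int E\Big[1_{\mathcal E_k}\Psi\Big(\sum_{i\le k}a_it_i+\sum_{i>k}a_ie_i\zeta_i+(D_k)_+^{1/2}G\Big)\Big]\prod_{i\le k}\nu_i(dt_i).$$
Then $|\mathcal T_0-E\Psi(\Xi)|\le\Pr(\mathcal E_0^c)$. Also, $\mathcal T_N$ is within $\chi$ of the integral of $\Psi$ under the target normal law.

To compare $\mathcal T_{k-1}$ with $\mathcal T_k$, first replace $\mathcal E_{k-1}$ by $\mathcal E_k$. This costs at most $2\Pr(\mathcal E_k\setminus\mathcal E_{k-1})$, and these costs sum to at most $2\Pr(\mathcal E_0^c)$. Next fix all variables with index other than $k$, and assume that $a_k\ne0$. On $\mathcal E_k$,
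$$I-\tau\sum_{i<k}a_ia_i'-\Omega_k\succeq\gamma I.$$
A variance $\gamma$ in the direction of $a_k$ can therefore be split off from this matrix. The remaining Gaussian part is common to both terms, which leaves a comparison in one dimension.

Put $u=\|a_k\|e_k$. In $\mathcal T_k$, the signed density in that direction is
$$\varphi_\gamma-\|a_k\|\mu_k\varphi_\gamma'=E[\varphi_\gamma-u\varphi_\gamma'],$$
as its Fourier transform shows. In $\mathcal T_{k-1}$, the density given $e_k$ is $f_u$ when $Vu^2\le\gamma/2$, and (11) applies. When $Vu^2>\gamma/2$, the two integrals of $\Psi$ differ by at most $2+C|u|\le C|u|^{\bar q}$. Integrating, the replacement costs at most $C\|a_k\|^{\bar q}E|e_k|^{\bar q}$. Summing over $k$ proves the lemma. ∎

The last lemma is used for the lower bounds. Closeness of the laws of the data would not be enough, because the event of interest also involves the unknown signal.

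**Lemma 3.** *Let $(\Theta,U,A_1,\dots,A_s)$ be random, with $U\in\mathbb R^K$ and $A_l\in\mathbb R^n$. Let $\mathsf N=N(0,I_n)$. Suppose that, given $\Theta$ and $(A_j)_{j\ne l}$, the vector $A_l$ has a density $\ell_l$ with respect to $\mathsf N$, and that $E\int\ell_l^2\,d\mathsf N\le D$ for each $l$.*

*Let $Z$ be an independent $n\times L$ standard normal matrix, and fix $s$ disjoint blocks of $N=\lfloor L/s\rfloor$ columns. Obtain $Z^*$ by overwriting a uniformly chosen column of block $l$ with $A_l$, for each $l$. If $U$ is symmetric given $\Theta$, then every randomized rule $h$ satisfies*
$$\Pr\big(h(\Theta,Z^*)'U>0\big)\le\tfrac12+Cs\sqrt{KD/N}.$$

*Proof.* With $Z$ in place of $Z^*$, the probability is at most $1/2$ by symmetry. Overwrite the blocks one at a time. At step $l$, condition on $\Theta$, on $(A_j)_{j\ne l}$, on the other blocks and on the randomization of the rule. The conditional law of $(A_l,U)$ has the form $\ell_l(a)\mathsf N(da)\,\mathsf Q(du|a)$. The rule defines a half-space $H(\mathbf a)$ as a function of the $N$ columns $\mathbf a$ of block $l$.

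Let $(a_j,u_j)$, $j\le N$, be independent with law $\mathsf N(da)\mathsf Q(du|a)$. Let $\Pi(H)=\int\ell_l(a)\mathsf Q(H|a)\,\mathsf N(da)$. Before overwriting, the probability of success is $E\,\Pi(H(\mathbf a))$. After overwriting, it is
$$E\,\frac1N\sum_{j\le N}\ell_l(a_j)\,1\{u_j\in H(\mathbf a)\}.$$
The difference is at most
$$E\sup_H\Big|\frac1N\sum_{j\le N}\ell_l(a_j)1\{u_j\in H\}-\Pi(H)\Big|\le C\sqrt{K/N}\,\Big(\int\ell_l^2\,d\mathsf N\Big)^{1/2}.$$
Here the supremum is over half-spaces, which have VC dimension at most $K+1$. The inequality is the maximal inequality for a VC class with envelope $\ell_l$ (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1). Take expectations and sum over $l$. ∎
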